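# The Tensor Nuclear Norm Has No Finite Cotype: Limits of Online Learning beyond Euclidean Bilinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning of bilinear models relies on smooth approximations of the spectral norm. We show that this theory breaks down when a third factor is added, or when one factor is given another regularizer. Our main theorem states that, in high enough dimension, the nuclear norm ball of order 3 tensors has sections arbitrarily close to a cube of any given dimension. Hence $\ell_2\hat\otimes\ell_2\hat\otimes\ell_2$ has no finite cotype, which answers a question of Pisier.

For learning, take examples of spectral norm at most 1 and a target, of any rank, with nuclear norm at most 1 and margin $\gamma<1$. Let $\kappa\ge2$ be the product of their Frobenius norm bounds. The optimal dimension-free mistake bound is $O(\log\kappa/\gamma^2)$ for matrices, but exactly $\lfloor\kappa^2/\gamma^2\rfloor$ for tensors. We also study rank 1 bilinear models with one Euclidean factor and one strongly convex regularizer on $\mathbb R^n$. At a small constant margin, the worst case exponent of $n$ in the mistake bound is $1/3$.

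## 1. Introduction

A bilinear model scores a feature matrix $\Phi$ by $\alpha^\intercal\Phi\beta$. Wu & Sun (2015) train it online with the leading singular vectors of the accumulated mistakes. Their analysis uses a local second order bound on the squared spectral norm. Its global counterpart is the strong smoothness of the Schatten norms (Ball et al., 1994), which gives mistake bounds logarithmic in the dimension.

Two extensions suggest themselves. One is to add a factor, as in the tensor model of Lei et al. (2014). The other is to express prior knowledge about $\alpha$ through a non-Euclidean regularizer. We show that both meet the same obstruction: the convex hull of the model has sections close to high dimensional cubes.

First, we construct almost isometric cubes for three Euclidean factors (Theorem 3). The trace norm of matrices has cotype 2 and admits no such sections. It follows that the dimension-free smoothness of Schatten norms has no tensor analogue (Corollary 6). It also follows that the exponential improvement over the perceptron bound, available for matrices, disappears for tensors (Corollary 5). In these results the tensors have exponentially large dimension and the targets have high rank.

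Second, we keep two factors and rank 1 targets, and work in polynomial dimension. For each $\epsilon>0$ we construct norms for $\alpha\in\mathbb R^n$ under which each factor alone is learnable with $O_\epsilon(1/\gamma^2)$ mistakes. Yet the bilinear model needs $\Omega(n^{1/3-\epsilon})$ mistakes at margin $1/21$ (Theorem 7). An upper bound, which ignores running time, shows that the exponent is optimal (Theorem 8). The construction also gives a uniformly convex space $X$ such that $X\hat\otimes\ell_2$ has no finite cotype (Corollary 9).

## 2. Related Work

Smooth norms give online algorithms (Grove et al., 2001; Kakade et al., 2012), and they essentially characterize online linear learning (Srebro et al., 2011). For the spectral norm, Wu & Sun (2015) obtain smoothness under a singular value gap. They derive the gap from a large margin with respect to the trace norm. Our tensor results use the same kind of margin, and allow it to be arbitrarily close to its maximum.

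In Banach space theory, the nuclear norm is called the projective tensor norm. Tomczak-Jaegermann (1974) proved that $\ell_2\hat\otimes\ell_2$ has cotype 2. Pisier (1992) proved finite cotype for $L_p\hat\otimes L_q$ with $2\le p,q<\infty$, and Pisier (1983) constructed a cotype 2 space whose projective square has no finite cotype.

The closest work is that of Briët et al. (2012). Using locally decodable codes, they show that $\ell_{p_1}\hat\otimes\ell_{p_2}\hat\otimes\ell_{p_3}$ has no finite cotype when $\sum_i1/p_i\le1$. They deduce that $\ell_2\hat\otimes X$ has none for some $X$ of finite cotype. Their condition excludes three Hilbert spaces, and their $X$ is not uniformly convex. The question for three Hilbert spaces goes back to Pisier (see also Junge et al., 2022) and, to our knowledge, has remained open.

Bandeira et al. (2024) and Aden-Ali (2025) study the related type 2 constant of the tensor spectral norm. In Theorem 8 we borrow Gaussian smoothing from this line of work, where it goes back to Latała (2006). Our constructions use several classical tools: anticommuting matrices, Riesz products, random convex bodies (Gluskin, 1981), and restricted isometry estimates (Candès & Tao, 2005).

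## 3. The Model

### 3.1. Notations

Scalars are real, and $|v|$ is the Euclidean norm. For a tensor $\Phi$ of order $r$, let $\|\Phi\|_{\rm F}$ be the Frobenius norm. The spectral norm is
$$\|\Phi\|_\sigma=\max_{|v_1|=\dots=|v_r|=1}\langle\Phi,v_1\otimes\dots\otimes v_r\rangle .$$
Its dual is the nuclear norm $\|\cdot\|_*$, whose unit ball is the convex hull of the unit rank 1 tensors. For matrices this is the trace norm. For a vector $z$ and a matrix $A$, the SVD gives $\|z\otimes A\|_*\le|z|\,\|A\|_*$.

The dual of a norm $h$ is denoted by $h^\circ$. We call $h$ *$L$-smooth* if, for all $a,e$,
$$h(a+e)^2+h(a-e)^2\le2h(a)^2+2L\,h(e)^2. \tag{1}$$
This forces $L\ge1$, and makes $(h^\circ)^2$ a strongly convex regularizer. For $p\ge2$, the $\ell_p$ norm and the Schatten $p$-norm are $(p-1)$-smooth (Ball et al., 1994). Let $g$ be a subgradient of $h^2$ at $a$. Since $h(a-e)^2\ge h(a)^2-\langle g,e\rangle$, inequality (1) gives
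$$h(a+e)^2\le h(a)^2+\langle g,e\rangle+2L\,h(e)^2. \tag{2}$$

A normed space has *cotype* $q<\infty$ if, for some $C$ and all finite sequences $(x_t)$,
$$\Big(\sum_t\|x_t\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_ty_tx_t\Big\|,$$
where the $y_t$ are independent uniform signs.

### 3.2. The Online Game

At round $t$ the learner sees $\Phi_t$, predicts a sign, and receives $y_t\in\{\pm1\}$. A target $W$ has margin $\gamma$ if $y_t\langle W,\Phi_t\rangle\ge\gamma$ for all $t$. Mistake bounds refer to deterministic learners. Our lower bounds use a fixed sequence on which every labelling is allowed, so they also hold for randomized learners, in expectation and with a loss of a factor 2.

Each norm $h$ defines an algorithm. Start with $\Theta=0$, predict with a subgradient of $h^2$ at $\Theta$, and add $y_t\Phi_t$ to $\Theta$ after a mistake. The Frobenius norm gives the perceptron. The matrix spectral norm gives the binary version of the algorithm of Wu & Sun (2015). The following bound is standard.

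**Proposition 1.** *Let $h$ be $L$-smooth and $h(\Phi_t)\le H$. If some $W$ with $h^\circ(W)\le U$ has margin $\gamma$, the algorithm makes at most $2LH^2U^2/\gamma^2$ mistakes.*

*Proof.* On a mistake, the linear term in (2) is nonpositive. After $M$ mistakes we have $h(\Theta)^2\le2LH^2M$ and $\gamma M\le\langle W,\Theta\rangle\le U h(\Theta)$. □

For the Frobenius norm, expanding the square gives the usual perceptron bound $H^2U^2/\gamma^2$.

### 3.3. An Example

Suppose that the examples and a target with margin $\gamma$ satisfy
$$\|\Phi_t\|_\sigma\le1,\qquad\|W\|_*\le1,\qquad\|\Phi_t\|_{\rm F}\le R,\qquad\|W\|_{\rm F}\le B. \tag{3}$$
Let $M_r(\kappa,\gamma)$ be the supremum of the optimal mistake bound over all sizes of order $r$ tensors and all $R,B$ with $RB\le\kappa$. The perceptron ignores the first two conditions and gives $M_r\le\kappa^2/\gamma^2$. For matrices, those two conditions give an exponential improvement.

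**Corollary 2.** *For $\kappa\ge2$, we have $M_2(\kappa,\gamma)\le22\ln\kappa/\gamma^2$.*

*Proof.* Let $h$ be the Schatten $p$-norm. Hölder's inequality gives
$$h(\Phi)\le\|\Phi\|_\sigma^{1-2/p}\|\Phi\|_{\rm F}^{2/p},\qquad h^\circ(W)\le\|W\|_*^{1-2/p}\|W\|_{\rm F}^{2/p}. \tag{4}$$
Proposition 1 bounds the mistakes by $2p\kappa^{4/p}/\gamma^2$. Take $p=4\ln\kappa$. □

## 4. Online Learning of Trilinear Models

### 4.1. The Construction

Fix $d,m\ge1$. With $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$, define the Kronecker products
$$\Gamma_a=Z^{\otimes(a-1)}\otimes X\otimes I_2^{\otimes(m-a)},\qquad a=1,\dots,m.$$
These matrices are symmetric and traceless. They square to $I$ and anticommute in pairs.

Let $n=2^{md}$, and view $\mathbb R^n$ as a tensor product of $d$ copies of $\mathbb R^{2^m}$. Let $\Gamma_{t,a}$ act as $\Gamma_a$ on copy $t$ and as the identity elsewhere. For $z\in\mathbb R^m$, put $\Gamma_t(z)=\sum_az_a\Gamma_{t,a}$. Matrices with different $t$ commute, and
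$$\Gamma_t(z)^2=|z|^2I. \tag{5}$$
Define tensors of size $m\times n\times n$ by
$$T_t=\sum_{a=1}^me_a\otimes\Gamma_{t,a},\qquad P_t=\frac{T_t}{mn},\qquad t=1,\dots,d.$$
By (5) and tracelessness,
$$\|T_t\|_\sigma=1,\qquad\|T_t\|_{\rm F}^2=mn,\qquad\langle T_t,P_{t'}\rangle=\mathbb I(t=t'). \tag{6}$$

**Theorem 3.** *Let $0<\epsilon\le1$ and $m\ge d^6/\epsilon^2$. For every $c\in\mathbb R^d$,*
$$\max_t|c_t|\le\Big\|\sum_{t=1}^dc_tP_t\Big\|_*\le(1+\epsilon)\max_t|c_t|.$$

The proof is in Section 6.1. To see the idea, let $z$ be a uniformly random unit vector and let $y\in\{\pm1\}^d$. Then
$$\sum_ty_tP_t=\mathbb E\Big[z\otimes\frac1n\sum_ty_t\Gamma_t(z)\Big].$$
The matrix inside has trace norm of order $\sqrt d$. We replace it by the Riesz product $\frac1n\prod_t(I+y_t\Gamma_t(z))$, which has trace norm 1. For a fixed $z$, each added term has trace norm 1 as well. After averaging over $z$, however, the added terms almost vanish.

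### 4.2. Consequences

**Corollary 4.** *The space $\ell_2\hat\otimes\ell_2\hat\otimes\ell_2$ has no finite cotype. Every finite dimensional normed space embeds in it with distortion arbitrarily close to 1.*

*Proof.* Orthogonal projections of the factors do not increase the nuclear norm, so our finite tensor spaces embed isometrically. By Theorem 3, cotype $q$ with constant $C$ would give $d^{1/q}\le2C$ for every $d$. For the second claim, a fine net of the dual sphere embeds any finite dimensional space almost isometrically in some $\ell_\infty^d$. □

Cotype also fails over the complex numbers. The upper bound for real $c$ is unchanged, and splitting $z$ into real and imaginary parts gives $\|T_t\|_\sigma\le\sqrt2$.

**Corollary 5.** *For every $r\ge3$, $\kappa\ge1$ and $0<\gamma<1$,*
$$M_r(\kappa,\gamma)=\lfloor\kappa^2/\gamma^2\rfloor .$$

*Proof.* The perceptron gives the upper bound. For the lower bound, let $d=\lfloor\kappa^2/\gamma^2\rfloor$, and choose $\epsilon\in(0,1]$ with $\gamma(1+\epsilon)\le1$. Present $T_1,\dots,T_d$. For any labels $y$, the target $W=\gamma\sum_ty_tP_t$ has margin $\gamma$ by (6), and $\|W\|_*\le1$ by Theorem 3. Condition (3) holds with $R=\sqrt{mn}$ and $B=\gamma\sqrt d/R$, so $RB\le\kappa$. The adversary can therefore contradict all $d$ predictions. For $r>3$, append fixed unit vectors as further factors. □

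One might hope to define tensor Schatten norms by interpolating between the spectral and Frobenius norms. No such definition has dimension-free smoothness.

**Corollary 6.** *Let $p>2$, $m=d^6$ and $n=2^{md}$. Suppose that a norm $h$ on $m\times n\times n$ tensors satisfies both inequalities in (4) up to a factor $C$. If $h$ is $L$-smooth, then $L\ge d^{1-2/p}/(8C^4)$.*

*Proof.* Use the preceding sequence with $\epsilon=1$ and $\gamma=1/2$. Here $h(T_t)\le CR^{2/p}$ and $h^\circ(W)\le C(\sqrt d/R)^{2/p}$. Since $d$ mistakes can be forced, Proposition 1 gives $d\le8LC^4d^{2/p}$. □

## 5. Bilinear Models with Other Regularizers

Let $h$ be a norm on $\mathbb R^n$. Consider the bilinear model $\alpha^\intercal\Phi\beta$ with
$$h^\circ(\alpha)\le1,\qquad\beta\in\mathbb R^b,\quad|\beta|\le1.$$
Call $\Phi$ *admissible* if $|\alpha^\intercal\Phi\beta|\le1$ for all such pairs. Equivalently, $h(\Phi v)\le|v|$ for all $v$. Let $\|\cdot\|_{h,*}$ be the norm whose unit ball is the convex hull of these matrices $\alpha\beta^\intercal$.

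If $h$ is $L$-smooth and either factor is known, Proposition 1 learns the other with at most $2L/\gamma^2$ mistakes. If $h$ is Euclidean, Corollary 2 with $\kappa=\sqrt n$ learns both with $O(\log n/\gamma^2)$ mistakes. For general $h$, learning both is much harder.

**Theorem 7.** *Let $q\ge4$, $d\ge2$ and $\gamma_0=1/(12\sqrt3)>1/21$. There are dimensions $b\le n\le2d^{3+2/(q-2)}$, a $12q$-smooth norm $h$ on $\mathbb R^n$, and admissible matrices $\Phi_1,\dots,\Phi_d$ with the following properties.*

*(a) Every labelling of $\Phi_1,\dots,\Phi_d$ is realized with margin $\gamma_0$ by a pair $(\alpha,\beta)$ in the model. Thus $d$ mistakes can be forced.*

*(b) There are matrices $V_1,\dots,V_d$ such that, for all $c\in\mathbb R^d$,*
$$\gamma_0\max_t|c_t|\le\Big\|\sum_tc_tV_t\Big\|_{h,*}\le\max_t|c_t|.$$

A large constant $q$ gives $\Omega(n^{1/3-\epsilon})$ mistakes with $L=O(1/\epsilon)$. The next theorem shows that the exponent cannot be improved.

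**Theorem 8.** *Let $h$ be any $L$-smooth norm on $\mathbb R^n$, and let $b$ be arbitrary. There is a learner, not necessarily efficient, that makes at most*
$$\frac{33}{\gamma^2}\Big(\big(Ln\ln(n+1)\big)^{1/3}+L\Big)$$
*mistakes on every admissible sequence realized with margin $\gamma$ by a pair in the model.*

The proofs are in Sections 6.2 and 6.3.

**Corollary 9.** *There is a uniformly convex Banach space $X$ such that $X\hat\otimes\ell_2$ has no finite cotype.*

*Proof.* Let $X$ be the $\ell_2$-sum over $d$ of the spaces $(\mathbb R^n,h^\circ)$ from Theorem 7 with $q=4$. Its dual satisfies (1) with $L=48$, so $X$ is uniformly convex. Each summand is the range of a norm one projection. Hence each norm $\|\cdot\|_{h,*}$ occurs isometrically in $X\hat\otimes\ell_2$, and (b) rules out every finite cotype. □

## 6. Proofs

### 6.1. The Proof of Theorem 3

The lower bound follows by pairing with $T_t$ and using (6). By convexity, it is enough to prove the upper bound for $c=y\in\{\pm1\}^d$.

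Let $z$ be uniform on the unit sphere of $\mathbb R^m$, and define
$$F(y)=\mathbb E\Big[z\otimes\frac1n\prod_{t=1}^d\big(I+y_t\Gamma_t(z)\big)\Big].$$
By (5), the matrix $\prod_t(I+y_t\Gamma_t(z))$ is a Kronecker product of positive semidefinite matrices. Its trace is $n$. Therefore
$$\|F(y)\|_*\le1. \tag{7}$$
Expanding the product gives
$$F(y)=\sum_{S\subseteq\{1,\dots,d\}}\Big(\prod_{t\in S}y_t\Big)Q_S,\qquad Q_S=\frac1n\,\mathbb E\Big[z\otimes\prod_{t\in S}\Gamma_t(z)\Big].$$
If $|S|$ is even, the symmetry $z\mapsto-z$ gives $Q_S=0$. Since $\mathbb Ezz^\intercal=I/m$, we have $Q_{\{t\}}=P_t$.

Now let $|S|=2k+1$ with $k\ge1$. The moments of the sphere are
$$\mathbb E\prod_{i\in\{0\}\cup S}z_{a_i}=\mu_k\sum_\pi\prod_{\{i,j\}\in\pi}\mathbb I(a_i=a_j),\qquad\mu_k=\frac1{m(m+2)\cdots(m+2k)},$$
where $\pi$ ranges over the $(2k+1)!!$ pairings of $\{0\}\cup S$. This is Wick's formula for a standard Gaussian vector $g$, divided by $\mathbb E|g|^{2k+2}$.

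Put $C_{ij}=\sum_a\Gamma_{i,a}\Gamma_{j,a}$. A pairing that contains $\{0,t\}$ contributes to $Q_S$ the tensor
$$\frac{\mu_k}n\sum_{a=1}^me_a\otimes\Big(\Gamma_{t,a}\prod_{\{i,j\}\in\pi,\ 0\notin\{i,j\}}C_{ij}\Big). \tag{8}$$
For $i\ne j$, the $m$ summands of $C_{ij}$ are orthogonal in the Frobenius inner product, so $\|C_{ij}\|_{\rm F}^2/n=m$.

Let $A$ be the matrix in parentheses in (8). Its factors act on disjoint copies of $\mathbb R^{2^m}$, so their normalized Frobenius norms multiply. Hence
$$\frac{\|A\|_*}{n}\le\frac{\|A\|_{\rm F}}{\sqrt n}=m^{k/2}.$$
The nuclear norm of (8) is thus at most $\mu_k\,m\,m^{k/2}\le m^{-k/2}$.

Summing over $\pi$ and $S$,
$$\Big\|F(y)-\sum_ty_tP_t\Big\|_*\le\sum_{k\ge1}\binom d{2k+1}\frac{(2k+1)!!}{m^{k/2}}\le d\sum_{k\ge1}\frac1{k!}\Big(\frac{d^2}{2\sqrt m}\Big)^k\le\frac{d^3}{\sqrt m}\le\epsilon .$$
We used $(2k+1)!!/(2k+1)!=1/(2^kk!)$, and $e^x-1\le2x$ for $0\le x\le1$. Together with (7), this proves the theorem. □

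### 6.2. The Proof of Theorem 7

Let $k=\lceil d^{q/(q-2)}\rceil\le d^2$, $b=kd$ and $n=db$. These dimensions satisfy the stated bounds. Write $a\in\mathbb R^n$ as $d$ blocks $a_1,\dots,a_d\in\mathbb R^b$.

**The dictionary.** For each $y\in\{\pm1\}^d$, draw an independent uniformly random orthonormal basis $(u_{y,j})_{j\le b}$ of $\mathbb R^b$. Write $i=(y,j)$. We claim that, with positive probability,
$$\sum_{i\in S}\langle v,u_i\rangle^2\le64|v|^2\qquad\text{for all }v\text{ and all }S\text{ with }|S|=k. \tag{9}$$

Fix $S$ and unit vectors $c\in\mathbb R^S$, $v\in\mathbb R^b$. Grouping the coefficients by $y$, the sum $\sum_ic_iu_i$ is distributed as $\sum_y|c_y|w_y$, where the $w_y$ are independent uniform unit vectors. Since $\mathbb Ee^{\lambda\langle v,w_y\rangle}\le e^{\lambda^2/(2b)}$,
$$\Pr\Big[\Big\langle v,\sum_ic_iu_i\Big\rangle\ge4\Big]\le e^{-8b}.$$
The two spheres have $1/4$-nets of sizes at most $9^k$ and $9^b$. An operator norm is at most twice the maximum over these nets. The number of triples $(S,c,v)$ is at most $(2^db)^k9^{k+b}\le e^{7b}$, because $kd=b$ and $\ln b\le3\ln d\le1.2d$. A union bound proves the claim.

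Fix bases satisfying (9), and define atoms $x_i=y\otimes u_i/\sqrt d\in\mathbb R^n$. By Cauchy–Schwarz, $\langle a,x_i\rangle^2\le\sum_t\langle a_t,u_i\rangle^2$. So, for $|S|=k$,
$$\sum_{i\in S}\langle a,x_i\rangle^2\le64|a|^2. \tag{10}$$
If $a$ is supported on one block, the right side improves to $64|a|^2/d$.

**A preliminary norm.** Set $\tau=8/\sqrt k$ and $\rho=k^{1/q}\tau$. The choice of $k$ gives $\rho\le8/\sqrt d$. Define
$$\phi(a)=\max_{|S|=k}\Big(\sum_{i\in S}|\langle a,x_i\rangle|^q\Big)^{1/q},\qquad N(a)^2=\phi(a)^2+\rho^2|a|^2 .$$
Then $N$ is a norm, and
$$|\langle a,x_i\rangle|\le N(a)\ \text{ for all }a,\qquad N(a)\le\frac{12|a|}{\sqrt d}\ \text{ for }a\text{ supported on one block.} \tag{11}$$

**Smoothing.** We replace the maximum over $S$ by a threshold. Let $x$ range over the signed atoms $\pm x_i$, and put
$$\psi(a)=\Big(\sum_x\big[\langle a,x\rangle-\tau|a|\big]_+^q\Big)^{1/q},\qquad G(a)=\psi(a)^2+\rho^2|a|^2 .$$
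By (10), fewer than $k$ terms of the sum are nonzero, and they have distinct indices $i$. Hence $\psi(a)\le\phi(a)\le\psi(a)+\rho|a|$, which gives
$$N^2/3\le G\le N^2. \tag{12}$$

Fix $a$ and $e$, and choose a unit vector $w$ with $\langle w,a\rangle=|a|$. The linear function $\ell_x(v)=\langle v,x\rangle-\tau\langle w,v\rangle$ is at least $\langle v,x\rangle-\tau|v|$, with equality at $v=a$.

Let $D$ be the set of signed atoms that contribute to $\psi(a+e)$ or to $\psi(a-e)$. Define $f,g\in\mathbb R^D$ by $f_x=[\ell_x(a)]_+$ and $g_x=\ell_x(e)$. Then
$$\psi(a\pm e)\le\|f\pm g\|_q,\qquad\|f\|_q\le\psi(a).$$
The set $D$ is a union of two sets, each with fewer than $k$ atoms of distinct indices. Therefore
$$\|g\|_q\le2^{1/q}\big(\phi(e)+\rho|e|\big)\le2N(e).$$
The smoothness of $\ell_q$ and the parallelogram law now give
$$G(a+e)+G(a-e)\le2G(a)+8q\,N(e)^2. \tag{13}$$

Let $\check G$ be the convex envelope of $G$. That is, $\check G(a)$ is the infimum of $\sum_j\lambda_jG(a^j)$ over finite convex combinations $a=\sum_j\lambda_ja^j$. It is convex, even and 2-homogeneous. Since $N^2$ is convex, $\check G$ also satisfies (12). Thus $h=\sqrt{\check G}$ is a norm, and $N/\sqrt3\le h\le N$.

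Apply (13) at each $a^j$ with the same $e$, average, and take the infimum. This gives
$$h(a+e)^2+h(a-e)^2\le2h(a)^2+24q\,h(e)^2,$$
so $h$ is $12q$-smooth.

**The examples.** Let $E_t\in\mathbb R^{n\times b}$ embed $\mathbb R^b$ as block $t$, and set $\Phi_t=\frac{\sqrt d}{12}E_t$. By (11), each $\Phi_t$ is admissible, and $\alpha_i=x_i/\sqrt3$ satisfies $h^\circ(\alpha_i)\le1$. For $i=(y,j)$ we have $\alpha_i^\intercal\Phi_tu_i=\gamma_0y_t$. This proves (a).

Set $V_t=E_t/(b\sqrt{3d})$. Since $\sum_ju_{y,j}u_{y,j}^\intercal=I$,
$$\sum_ty_tV_t=\frac1b\sum_{j=1}^b\alpha_{y,j}u_{y,j}^\intercal .$$
By convexity, this gives the upper bound in (b). The lower bound follows from admissibility and $\langle\Phi_t,V_{t'}\rangle=\gamma_0\mathbb I(t=t')$. □

### 6.3. The Proof of Theorem 8

Call a complete binary tree of admissible examples *shattered* by a set of pairs if every path of labels is realized with margin $\gamma$ by one of the pairs. As in Littlestone (1988), the learner keeps the pairs consistent with the past at margin $\gamma$. It predicts the label whose surviving pairs shatter the deeper tree. Each mistake lowers the largest shattered depth by at least one. It therefore suffices to bound the depth $d$ of a shattered tree.

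Follow a uniformly random path $y\in\{\pm1\}^d$, and let $(\alpha,\beta)$ be a pair realizing it. Then $\Phi_t$ depends only on $y_1,\dots,y_{t-1}$, and $y_t\alpha^\intercal\Phi_t\beta\ge\gamma$. Write $\mathbb E_t$ for expectation given $y_1,\dots,y_t$.

By John's theorem, we may choose coordinates in which the unit ball of $h^\circ$ lies between the Euclidean balls of radii 1 and $\sqrt n$. Then
$$|\alpha|^2\le n,\qquad\|\Phi_t\|_{\rm F}^2\le n,\qquad|\Phi_t^\intercal\alpha|\le1 .$$
Set $\nu=n\ln(n+1)$, $s=(L\nu)^{1/3}$ and $\lambda=s/\nu$. Let $\Pi_t$ project onto the eigenspaces of $\mathbb E_{t-1}\beta\beta^\intercal$ with eigenvalues above $\lambda$. Its rank is at most $1/\lambda$. We have $\gamma d\le J_1+J_2$, where
$$J_1=\sum_t\mathbb E\big[y_t\alpha^\intercal\Phi_t(I-\Pi_t)\beta\big],\qquad J_2=\sum_t\mathbb E\big[y_t\alpha^\intercal\Phi_t\Pi_t\beta\big].$$

**Small eigenvalues.** Let $v=(\alpha,\beta)$ be the concatenated vector, and put
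$$\Lambda=\mathrm{diag}(I_n/n,\lambda I_b),\qquad S_t=\Lambda+\mathbb E_tvv^\intercal .$$
Then $S_t=S_{t-1}+y_t\Delta_t$ with $\Delta_t=\mathbb E_{t-1}[y_tvv^\intercal]$. For $D_t=S_{t-1}^{-1/2}\Delta_tS_{t-1}^{-1/2}$,
$$\mathbb E_{t-1}\ln\det S_t-\ln\det S_{t-1}=\tfrac12\ln\det(I-D_t^2)\le-\tfrac12\|D_t\|_{\rm F}^2 .$$
Since $S_d\succeq\Lambda$, summing gives
$$\sum_t\mathbb E\|D_t\|_{\rm F}^2\le2\ln\frac{\det S_0}{\det\Lambda}\le2\Big(\nu+\frac1\lambda\Big). \tag{14}$$
For the last step, Fischer's inequality bounds $\det S_0$ by the product of the determinants of its two diagonal blocks. We use the AM-GM inequality on the first block and $\ln(1+x)\le x$ on the second.

Let $K=\Phi_t(I-\Pi_t)$ and $M=\begin{pmatrix}0&K\\0&0\end{pmatrix}$. Write $S=S_{t-1}$, with diagonal blocks $S^\alpha$ and $S^\beta$. Then
$$\mathbb E_{t-1}[y_t\alpha^\intercal K\beta]=\langle S^{1/2}MS^{1/2},D_t\rangle .$$
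Since $(I-\Pi_t)S^\beta(I-\Pi_t)\preceq2\lambda I$,
$$\|S^{1/2}MS^{1/2}\|_{\rm F}^2=\mathrm{Tr}(S^\alpha KS^\beta K^\intercal)\le2\lambda\Big(\mathbb E_{t-1}|\Phi_t^\intercal\alpha|^2+\frac{\|\Phi_t\|_{\rm F}^2}n\Big)\le4\lambda .$$
By Cauchy–Schwarz and (14), $J_1\le\sqrt{8d(s+1)}$.

**Large eigenvalues.** Let $\xi=\beta+g/\sqrt s$, where $g$ is an independent standard Gaussian vector. Put
$$a_t=\Phi_t\Pi_t\xi,\qquad\bar y_t=\mathbb E[y_t\mid\xi,y_1,\dots,y_{t-1}].$$
Since $g$ is centered and independent of $y$,
$$J_2=\sum_t\mathbb E\big[y_t\langle\alpha,a_t\rangle\big]\le\mathbb E\,h\Big(\sum_t(y_t-\bar y_t)a_t\Big)+\sum_t\mathbb E\big[\bar y_t\langle\alpha,a_t\rangle\big]. \tag{15}$$

The sum inside $h$ is a martingale for the filtration that reveals $\xi$ first, and each $y_t$ has conditional variance at most 1. By admissibility,
$$\mathbb Eh(a_t)^2\le\mathbb E|\Pi_t\xi|^2\le1+\frac1{\lambda s}=1+\frac sL .$$
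Apply (2) at each step. The linear terms have mean zero, so the first term of (15) is at most $\sqrt{2d(L+s)}$.

For the second term, compare the conditional law of $\xi$ with $\mathcal N(0,I/s)$. This bounds the mutual information $I(y;\xi)$ by $s\,\mathbb E|\beta|^2/2\le s/2$. The chain rule and Pinsker's inequality give $\sum_t\mathbb E\bar y_t^2\le s$.

Also, $\langle\alpha,a_t\rangle=\langle\Pi_t\Phi_t^\intercal\alpha,\xi\rangle$. The first vector is determined by $y$ and has length at most 1, so $\mathbb E\langle\alpha,a_t\rangle^2\le1+1/s$. By Cauchy–Schwarz, the second term of (15) is at most $\sqrt{d(s+1)}$.

Combining the three estimates and using $L\ge1$,
$$\gamma^2d\le3\big(8(s+1)+2(L+s)+(s+1)\big)\le33(s+L).\qquad\square$$

## 7. Conclusion

The dimension-free geometry behind online bilinear learning is special to two Euclidean factors. With a third factor, the nuclear norm contains every finite dimensional norm almost isometrically. With another regularizer on one factor, the mistake bound can grow from $\log n$ to about $n^{1/3}$.

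Theorem 3 uses dimension exponential in a power of $d$. It does not decide whether Euclidean rank 1 tensors of fixed order can be learned at constant margin with a number of mistakes polylogarithmic in the dimension. It would also be interesting to know whether the constructed space in Corollary 9 can be replaced by $\ell_p$ for some $1<p<2$.
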